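# Distributed Stochastic Approximation with the Minimum Number of Uploads

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $M$ agents holds $R$ noisy samples of its own nonlinear operator, and a server seeks the root of the average operator. For condition number $\kappa$ and noise scale $\sigma$, Zhu, Mitra and Heath reach mean-squared error $\mathcal O(\kappa^2\sigma^2\log(MR)/(MR))$ with $\mathcal O(\kappa^2\log MR)$ uploads per agent. Under their assumptions, our algorithm `ACE` attains the optimal error $\mathcal O(\kappa^2\sigma^2/(MR))$ in $\mathcal O(\kappa\log MR)$ rounds. It uses $\mathcal O\big(\log(MR/\kappa^2)/\log(1+\sqrt M/\kappa)\big)$ uploads per agent on average, and we prove that no dimension-free guarantee can improve this order. For large networks we find the exact threshold: if $R\asymp(M/\kappa^2)^a$, it is $\lceil a\rceil$ uploads per agent, already in dimension one. Both lower bounds hold for arbitrary randomized protocols with messages of bounded length.**

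## I. Introduction

In distributed stochastic approximation (SA), agent $i\in[M]$ has an operator $\bar G_i:\mathbb R^d\to\mathbb R^d$ that it sees only through noise. It draws I.I.D. observations $o$ from an unknown distribution $\mu_i$ and evaluates $G_i(\cdot,o)$, where $\mathbb E_{o\sim\mu_i}[G_i(\theta,o)]=\bar G_i(\theta)$. The operators may be nonlinear and may differ across agents. With the help of a server, the agents must solve

$$\boxed{\ \bar G(\theta^\star)=0,\qquad \bar G:=\frac1M\sum_{i\in[M]}\bar G_i.\ }\tag{1}$$

The case $M=1$ is classical SA [2]. The general case covers federated optimization, variational inequalities, and federated temporal difference learning.

Suppose that each agent has $R$ samples. Zhu, Mitra and Heath [1] proposed `DisSACC`, in which every agent uploads one minibatch update per round. With their largest step-size and $T$ rounds, their main theorem bounds the mean-squared error (MSE) by

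$$\underbrace{\big(1-\Omega(\kappa^{-2})\big)^{T}\|\theta^\star\|^2}_{\text{bias}}+\underbrace{\mathcal O\big(\sigma^2T/(MR)\big)}_{\text{variance}}.\tag{2}$$

Collaboration reduces the variance in (2), but it does nothing for the bias. As a result, each agent uploads order $\kappa^2\log MR$ vectors, and this number increases with the size of the network. We therefore ask: *How many times must an agent communicate for the server to reach the optimal error?*

Our **contributions** answer this question. We give an algorithm whose bias contracts by the factor $(1+\Omega(\sqrt M/\kappa))^{-2}$ for every $\mathcal O(1)$ uploads per agent. Its variance is optimal, with no logarithmic loss. We then prove two lower bounds. The first matches the algorithm's number of uploads up to a universal constant, whatever the relation between $M$ and $\kappa$. The second identifies the exact threshold when $M$ is large. For example, if $\kappa$ is fixed and $R\asymp M$, then $1.01$ uploads per agent suffice and $0.99$ do not.

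**Related Works.** Three lines of work bear on these results.

*Heterogeneous SA.* Linear speedups without heterogeneity bias were proved in [4] for linear operators and in [3], [1] for nonlinear ones. For strongly monotone saddle-point problems with bounded variance, minibatch extragradient needs $\tilde{\mathcal O}(\kappa)$ rounds, with every agent uploading in every round [5].

*Finite sums.* With exact evaluations, variance reduction [6] solves strongly monotone problems to accuracy $\epsilon$ in $\mathcal O((1+\kappa/\sqrt M)\log(1/\epsilon))$ evaluations per component [7]. See [8], [9] for batching and partial participation, and [11] for recent optimal bounds in the monotone case. The closest precedent for our rate is due to Hannah, Liu, O'Connor and Yin [10]. For exact gradients of a strongly convex sum, their Theorem 3 has the denominator $\log(1+\sqrt M/\kappa)$, and they observe that polynomial accuracy can take $\mathcal O(1)$ passes. We treat noisy operators that need be neither gradients nor monotone. Moreover, for $M\gg\kappa^2$ our squared error contracts by $\mathcal O(\kappa^2/M)$ per epoch, against $\mathcal O(\kappa/\sqrt M)$ in that theorem. The exact threshold requires this square.

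*Lower bounds.* The multi-round bounds in [5], [10]–[12] restrict the form of the updates. The bounds in [13] allow general protocols, but count total bits. We count messages for general protocols, using pointer chasing [14]. One proof uses a lemma of Viola and Wigderson [15]. The other nests scalar instances at decreasing scales, an idea used for two parties in [16].

## II. Problem Formulation

All norms are Euclidean. We work under the assumptions of [1].

**Assumption 1** (Lipschitzness). *Each $\bar G_i$ is $L$-Lipschitz, with $L\ge1$. There are $\sigma_i\ge1$ such that $\|G_i(\theta,o)\|\le L(\|\theta\|+\sigma_i)$ for all $\theta$ and $o$.*

**Assumption 2** (1-point strong monotonicity). *For some $\mu\in(0,1]$ and all $\theta$, we have $\langle\theta-\theta^\star,\bar G(\theta)\rangle\le-\mu\|\theta-\theta^\star\|^2$.*

**Assumption 3.** *The observation processes of the agents are independent.*

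Assumption 3 is worded pairwise in [1]. The proof there conditions on an iterate that depends on all agents, so it too uses joint independence.

Let $\kappa:=L/\mu$, and let $\sigma$ be an upper bound on $\|\theta^\star\|$ and on every $\sigma_i$. *Worst-case MSE* refers to all instances with the given $M,d,L,\mu,\sigma$. Our target error is

$$\mathcal E^\star:=\frac{\kappa^2\sigma^2}{MR}.$$

For $MR\ge\kappa^2$, even a server holding all the data has worst-case MSE $\Omega(\mathcal E^\star)$. This follows from the usual two-point argument for $G_i(\theta,o)=-\mu\theta+L\sigma o\,e_1$, where $o$ is a random sign with mean $\pm(4MR)^{-1/2}$.

In each round, the server polls a set of agents, which it may choose using earlier messages. Each polled agent uploads one message. A protocol has **load** $\tau$ if it always makes at most $\tau M$ uploads in total. Thus `DisSACC` with $T$ rounds has load $T$.

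Our algorithm uploads one vector of $\mathbb R^d$ at a time. In the lower bounds, an upload is an arbitrary bit string of a prescribed length. There we also let each agent know $\bar G_i$ exactly and read all earlier messages for free. Computation, shared randomness and the number of rounds are unrestricted.

## III. Algorithm

We now describe `Anchored Cohort Extragradient (ACE)`. It has two inputs: the number $T\ge0$ of rounds in which all agents upload, and a budget $m\in[2,2M]$ of further uploads per epoch.

**Motivation.** Suppose that every agent has reported its operator at an anchor $w$. To evaluate $\bar G(x)$, the server only needs the average of the differences $\bar G_i(x)-\bar G_i(w)$. Each has norm at most $L\|x-w\|$, so a small random cohort of agents can estimate the average. This is the control variate of [6], used in federated learning in [19].

**Core Idea.** Between full rounds, the server takes extragradient steps [17] with **growing cohorts**. A step with cohort size $b$ is pulled toward the anchor with weight $1/b$. As in [7], this pull offsets the sampling variance. The cohort sizes grow first linearly and then geometrically, like the reciprocals of the anchoring weights in [18]. Set

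$$\alpha=\frac1{180L},\qquad \varepsilon=\frac1{720\kappa},\qquad q=1+\varepsilon,\qquad b_s=1+\Big\lfloor\frac{q^s-1}{\varepsilon}\Big\rfloor .$$

Let $S\ge1$ be the largest integer with $2\sum_{s=0}^{S-1}b_s\le m$. In particular, $b_s\le M$ for $s<S$. Put

$$\rho=q^{-S},\qquad H_0=0,\qquad H_t=\tfrac R4(1-\sqrt\rho)\,\rho^{(T-t)/2}\quad(1\le t\le T).$$

A *report* $\hat G_i(x)$ is an average of $G_i(x,o)$ over fresh samples. The $j$-th report of an agent in epoch $t$ uses $\lceil\kappa\rceil+\lfloor H_t/j^2\rfloor$ samples.

Given stored vectors $y_1,\dots,y_M$, a call to $g_b(x)$ takes one round. The server draws a fresh uniform $b$-subset $\mathcal C\subseteq[M]$, sends $x$ to its members, and forms

$$g_b(x)=\frac1M\sum_{i\in[M]}y_i+\frac1b\sum_{i\in\mathcal C}\big(\hat G_i(x)-y_i\big).\tag{3}$$

Let $\Pi$ be the projection onto any closed convex set containing $0$ and $\theta^\star$. The identity map is allowed, so the algorithm need not know $\sigma$.

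**Algorithm 1** `ACE`

1. Set $w_0=0$.
2. For each epoch $t=0,\dots,T$:
   - If $t=0$, set all $y_i=0$. Otherwise, every agent uploads $y_i=\hat G_i(w_t)$.
   - Set $z_0=w_t$. For $s=0,\dots,S-1$, compute
   $$x_s=\big(1-\tfrac1{b_s}\big)z_s+\tfrac1{b_s}w_t,\quad u_s=\Pi\big(x_s+\alpha g_{b_s}(x_s)\big),\quad z_{s+1}=\Pi\big(x_s+\alpha g_{b_s}(u_s)\big).$$
   - Set $w_{t+1}=z_S$.
3. Output $w_{T+1}$.

**Remark** (Finite messages). *If $\sigma$ is known, let $\Pi$ project onto the ball of radius $\sigma$. Round each coordinate of a report, independently and without bias, to a neighboring multiple of $L\sigma/\sqrt{dR}$. This adds variance at most $L^2\sigma^2/R$. The resulting integer vector has norm at most $3\sqrt{dR}$, so by a volume bound it takes $\mathcal O(\log R)$ bits per coordinate. Our analysis covers this variant.*

## IV. Main Result and Discussion

`ACE` runs for $N:=T+2S(T+1)$ rounds. Let $c:=1/7200$; we have not optimized constants.

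**Theorem 1** (Main Result). *Suppose that Assumptions 1 to 3 hold and $R\ge2\lceil\kappa\rceil N$. Then `ACE` uses at most $R$ samples at each agent, has load $T+(T+1)m/M$, and satisfies*

$$\mathbb E\|w_{T+1}-\theta^\star\|^2\le 2\sigma^2\Big(1+\frac{c\sqrt m}{\kappa}\Big)^{-2(T+1)}+\frac{4\kappa^2\sigma^2}{c^2mR}.\tag{4}$$

*Moreover, $N=\mathcal O\big((T+1)\kappa\log(1+\sqrt m/\kappa)\big)$.*

The load needed for the optimal error is governed by

$$\Lambda:=\frac{\log(MR/\kappa^2)}{\log(1+\sqrt M/\kappa)}.$$

**Corollary 1** (Optimal Error). *There is a universal $C_0$ such that, if $R\ge C_0\kappa^2\log(2MR)$, then `ACE` attains MSE $\mathcal O(\mathcal E^\star)$ with load $\mathcal O(\Lambda)$ in $\mathcal O(\kappa\log(MR/\kappa^2))$ rounds.*

`DisSACC` needs a sample size of the same order, since each of its rounds uses at least one sample. The next two theorems are converses.

**Theorem 2** (Optimal Load). *Let $M\ge2$, $\kappa\ge2$ and $\tau>0$, and let $B,p\ge1$ be integers. There is a dimension $d$ in which every protocol with load $\tau$ and uploads of $Bd^p$ bits has worst-case MSE at least*

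$$\frac{\sigma^2}{32}\Big(1+\frac{5\sqrt M}{\kappa}\Big)^{-2\lceil4\tau\rceil}.\tag{5}$$

*Consequently, let $C\ge1$ and $R\ge(36C\kappa)^2$. If such protocols attain MSE $C\mathcal E^\star$ in every dimension, then $\tau\ge\Lambda/160$.*

**Theorem 3** (Sharp Exponent in Every Dimension). *For each $\tau>0$ there is a constant $C_\tau$ with the following property. Let $d,B\ge1$ be integers, let $\kappa\ge4$, and suppose that $M\ge C_\tau(\kappa^2\log(dM)+B^2)$. Then every protocol with load $\tau$ and uploads of $Bd$ bits has worst-case MSE at least*

$$\frac1{C_\tau}\cdot\frac{\kappa^2\sigma^2}{M}\Big(\frac{\kappa^2}{B^2M}\Big)^{\lfloor\tau\rfloor}.\tag{6}$$

**Corollary 2** (Exact Threshold). *Fix $a,\eta,\tau>0$. Let $M\to\infty$ with $4\le\kappa\le M^{1/2-\eta}$, $1\le d\le M^{\mathcal O(1)}$, $R\asymp(M/\kappa^2)^a$ and $R/(\kappa^2\log M)\to\infty$.*

*(i) If $\tau>\lceil a\rceil$, then `ACE` attains MSE $\mathcal O_\tau(\mathcal E^\star)$ with load $\tau$ and $\mathcal O(\log M)$ bits per coordinate.*

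*(ii) If $\tau<\lceil a\rceil$, then every protocol with load $\tau$ and $M^{o(1)}$ bits per coordinate has worst-case MSE at least $M^{\Omega(1)}\mathcal E^\star$.*

We draw four conclusions before giving the proofs.

• *Smaller Error in Fewer Rounds.* Compared with [1], Corollary 1 removes the factor $\log MR$ from the error and a factor $\kappa$ from the number of rounds.

• *Speedup in Communication.* For $M\le\kappa^2$, the optimal load is of order $(\kappa/\sqrt M)\log(MR/\kappa^2)$. This is a factor $\sqrt M$ below minibatch extragradient. For $M\gg\kappa^2$, it is of order $\log(MR/\kappa^2)/\log(M/\kappa^2)$.

• *Constant Communication.* For fixed $\kappa$ and $R$ polynomial in $M$, the load is bounded. Its threshold is an integer, and falling short of that integer costs a polynomial factor in the error.

• *Heterogeneity Is the Obstacle.* The instances behind (5) and (6) are noiseless, and their averages are strongly monotone. Better local estimation cannot evade these bounds.

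**Remark.** *The saving in load uses the server's ability to poll subsets of agents. The number of rounds remains logarithmic. Load is an average over agents, and by symmetry it also bounds the expected number of uploads of each agent in `ACE`.*

## V. Analysis

We prove the three theorems in turn. Auxiliary notation is local to each subsection.

### A. The upper bound

**Fact 1** (Epoch Length). *We have $\varepsilon\sqrt m/10\le\rho^{-1/2}-1\le\varepsilon\sqrt m$.*

*Proof.* For $k\ge1$, put $m_k=2\sum_{s<k}b_s$, $X_k=q^{k/2}-1$ and $\Phi_k=q^k-1-k\varepsilon$. Summing the geometric series gives

$$2\Phi_k/\varepsilon^2\le m_k\le2k+2\Phi_k/\varepsilon^2 .$$

Since $b_s\ge s+1$, we have $S\le\sqrt m$. Hence $q^S=1+S\varepsilon+\Phi_S\le(1+\varepsilon\sqrt m)^2$, which is the upper bound.

Next, $k\varepsilon\ge2\log(1+X_k)\ge2X_k-X_k^2$, so $\Phi_k\le2X_k^2$. Also $X_k\ge k\varepsilon/3$. Therefore $m_k\le22X_k^2/\varepsilon^2$. Finally, $X_{S+1}=\sqrt q\,X_S+X_1\le2.01X_S$, so $m<m_{S+1}\le100X_S^2/\varepsilon^2$. □

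Write $r_t=\mathbb E\|w_t-\theta^\star\|^2$. Let $\nu_0=\sigma^2$, and let $\nu_t=\sigma^2/H_t$ for $t\ge1$.

**Fact 2** (Cohort Variance). *Each call $g_b(x)$ in epoch $t$ has conditional mean $\bar G(x)$ given the past, and*

$$\mathbb E\|g_b(x)-\bar G(x)\|^2\le\frac{L^2}b\Big(10\,\mathbb E\|x-w_t\|^2+\frac{10}\kappa\mathbb E\|x-\theta^\star\|^2+180\nu_t\Big).$$

*Proof.* The cohort and the samples are fresh, so (3) is conditionally unbiased. By Assumption 1, a report at $x$ from $n\le R$ samples has conditional variance at most $L^2(2\|x-\theta^\star\|^2+9\sigma^2)/n$, including any rounding. If the next report of agent $i$ is its $j_i$-th in the epoch, this variance is at most

$$v_i:=L^2\big(2\|x-\theta^\star\|^2/\kappa+9j_i^2\nu_t\big).$$

The number of earlier cohorts in the epoch that contain $i$ is a sum of independent Bernoulli variables, with total mean at most $m/M\le2$. The index $j_i$ exceeds this number by at most $2$. Thus $\mathbb E[j_i^2]\le4^2+2=18$.

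The same variance bound gives $\mathbb E\|y_i-\bar G_i(w_t)\|^2\le L^2(2r_t/\kappa+9\nu_t)$ for $t\ge1$. This also holds for $t=0$, because $\|\bar G_i(0)\|\le L\sigma$.

Sampling without replacement has no larger variance than sampling with replacement. The report errors are centered and independent given the past and the cohort. Hence

$$\begin{aligned}\mathbb E\|g_b(x)-\bar G(x)\|^2&\le\frac1{bM}\sum_i\mathbb E\big[\|\bar G_i(x)-y_i\|^2+v_i\big]\\&\le\frac{L^2}b\Big(2\,\mathbb E\|x-w_t\|^2+\frac{4r_t+2\,\mathbb E\|x-\theta^\star\|^2}\kappa+180\nu_t\Big).\end{aligned}$$

Now use $r_t\le2\mathbb E\|x-w_t\|^2+2\mathbb E\|x-\theta^\star\|^2$ and $\kappa\ge1$. □

The next fact shows that anchoring cancels the first term in Fact 2.

**Fact 3** (Epoch Contraction). *For every $t$, we have $r_{t+1}\le\rho\,(r_t+\nu_t)$.*

*Proof.* Fix a step $s$. Write $x,u,b$ for $x_s,u_s,b_s$, and put $z^+=z_{s+1}$, $g=g_b(x)$ and $g'=g_b(u)$. The two projections give

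$$\begin{aligned}\|z^+-\theta^\star\|^2&\le\|x-\theta^\star\|^2-\|z^+-x\|^2+2\alpha\langle g',z^+-\theta^\star\rangle,\\ \|u-z^+\|^2&\le\|x-z^+\|^2-\|u-x\|^2+2\alpha\langle g,u-z^+\rangle.\end{aligned}$$

Add these, and use $2\alpha\langle g'-g,z^+-u\rangle\le\alpha^2\|g'-g\|^2+\|z^+-u\|^2$. This yields

$$\|z^+-\theta^\star\|^2\le\|x-\theta^\star\|^2-\|u-x\|^2+2\alpha\langle g',u-\theta^\star\rangle+\alpha^2\|g'-g\|^2.\tag{7}$$

Let $A=\mathbb E\|x-\theta^\star\|^2$, $D=\mathbb E\|u-x\|^2$, $W=\mathbb E\|x-w_t\|^2$ and $e_s=\mathbb E\|z_s-\theta^\star\|^2$. Unbiasedness and Assumption 2 give

$$2\alpha\,\mathbb E\langle g',u-\theta^\star\rangle\le-2\alpha\mu\,\mathbb E\|u-\theta^\star\|^2\le-\alpha\mu(A-2D).$$

Split $g'-g$ into $\bar G(u)-\bar G(x)$ and the two estimation errors. We have $\mathbb E\|u-w_t\|^2\le2W+2D$ and $\mathbb E\|u-\theta^\star\|^2\le2A+2D$. Fact 2 therefore gives

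$$\mathbb E\|g'-g\|^2\le L^2\big(123D+90A/\kappa+90W/b+1080\nu_t/b\big).$$

Substitute both bounds into (7), with $\alpha L=1/180$. The coefficient of $D$ is negative, so

$$e_{s+1}\le(1-2\varepsilon)A+\frac W{360b}+\frac{\nu_t}{30b}\le q^{-2}\Big(A+\frac{W+\nu_t}b\Big).$$

Put $\beta=1/b$ and $Y=\mathbb E\|z_s-w_t\|^2$. By the definition of $x$,

$$A=(1-\beta)e_s+\beta r_t-\beta(1-\beta)Y,\qquad W=(1-\beta)^2Y.$$

It follows that $e_{s+1}\le q^{-2}\big[(1-\beta)e_s+\beta(r_t+\nu_t)\big]$.

The choice of $b_s$ ensures $\beta(q^s-1)\le\varepsilon$, that is, $(1-\beta)q^{-s}+\beta\le q^{1-s}$. Starting from $e_0=r_t$, induction gives $e_s\le q^{-s}(r_t+\nu_t)$. Take $s=S$. □

*Proof of Theorem 1.* An agent reports at most once per round. It therefore uses at most $\lceil\kappa\rceil N+\frac{\pi^2}6\sum_tH_t\le R$ samples. There are at most $TM+(T+1)m$ uploads. Iterating Fact 3 from $r_0\le\sigma^2$ gives

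$$r_{T+1}\le2\sigma^2\rho^{T+1}+\sum_{t=1}^T\rho^{T+1-t}\frac{\sigma^2}{H_t}\le2\sigma^2\rho^{T+1}+\frac{4\sigma^2}{R\,(\rho^{-1/2}-1)^2}.$$

The lower bound in Fact 1 gives (4). The upper bound gives $S\le2\log(1+\varepsilon\sqrt m)/\log q$, and hence the bound on $N$. □

*Proof of Corollary 1.* Take $m=2M$ and $T+1=\lceil\Lambda/(2c)\rceil$. For $R\ge4\kappa^2$ we have $\Lambda\ge2$, so the load is $\mathcal O(\Lambda)$ and $N=\mathcal O(\kappa\log(MR/\kappa^2))$. Thus $R\ge2\lceil\kappa\rceil N$ if $C_0$ is large. Since $1+cx\ge(1+x)^c$ for $x\ge0$, the first term of (4) is at most $2\mathcal E^\star$. The second is $\mathcal O(\mathcal E^\star)$. □

### B. The dimension-free lower bound

Both lower bounds use random noiseless instances. By averaging, we may fix the randomness of the protocol. We may also assume that agents upload one at a time, and that the protocol stops after at most $\tau M$ uploads on every input.

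The following fact is a form of the tree pointer-jumping bound of Viola and Wigderson [15]. We prove it by their method.

**Fact 4** (Pointer Jumping). *Let $\phi_l:[P]^{l-1}\to[P]$, $l\le k$, be independent uniformly random functions, and let $\pi_l=\phi_l(\pi_1,\dots,\pi_{l-1})$. Players $1,\dots,k$ each send $\Gamma\ge1$ bits, in this order. Player $l$ sees the earlier messages and every function except $\phi_l$. Then any guess computed from the messages equals $\pi_k$ with probability at most $2k^2\Gamma/P$.*

*Proof.* Fix an integer $J\ge1$. Consider $n$ independent copies of the input, where player $l$ sees no function of level $l$. We claim that, for all $n$ and $\Gamma$, the probability $\wp$ of guessing all $n$ endpoints satisfies

$$\wp\le2^{(k-1)\Gamma/J}(kJ/P)^n.$$

The fact is the case $n=1$, $J=k\Gamma$. For $k=1$, the guess is independent of the input, so $\wp=P^{-n}$.

For $k>1$, run the protocol on $J$ independent draws of level 1, with the same deeper levels. By Jensen's inequality, all runs succeed with probability at least $\wp^J$. All runs have the same first message.

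Condition on the $nJ$ first pointers, which select $n'$ distinct subtrees, and on the unselected subtrees. For each fixed value of the first message, the $J$ continuations form a protocol for $n'$ copies of depth $k-1$, with messages of $J\Gamma$ bits. Induction and a union bound over the first message give

$$\wp^J\le2^\Gamma\,2^{(k-2)\Gamma}\,\mathbb E\big[((k-1)J/P)^{n'}\big].$$

Each pointer repeats an earlier pointer in its copy with conditional probability at most $J/P$. So the expectation is at most $((k-1)J/P+J/P)^{nJ}$, which proves the claim. □

*Proof of Theorem 2.* We place a pointer-jumping problem on every sequence of agents. No short schedule can follow most of these sequences.

**Construction.** Let

$$\varrho_0=\frac{\kappa-1}{\kappa+\sqrt M},\qquad\varrho=\Big(1+\frac{5\sqrt M}\kappa\Big)^{-1}<\varrho_0,\qquad\lambda_k=\sigma\sqrt{1-\varrho^2}\,\Big(\frac\varrho{\sqrt M}\Big)^k .$$

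Put $k_0=\lceil4\tau\rceil$, and choose $K\ge k_0$ with $\varrho^{2(K-k_0+1)}\le1/2$.

Choose unit vectors $e_\pi\in\mathbb R^n$, indexed by the sequences $\pi$ over $[P]$ of length at most $K$. We require their pairwise distances to be at least $1$ and within a factor $\varrho_0/\varrho$ of each other. By Hoeffding's inequality, normalized random sign vectors achieve this with $n=\mathcal O(\log P)$ as $P\to\infty$.

The parameter $\theta$ has one block $\theta_v\in\mathbb R^n$ for each word $v\in[M]^k$, $1\le k\le K$. Thus $d=\mathcal O(\log P)$. With $\Gamma=\lceil\tau MBd^p\rceil+1$, we can fix $P$ so large that $2K^2\Gamma/P\le1/4$.

For each word $v$ of length $k$, draw an independent uniform table $\phi_v:[P]^{k-1}\to[P]$. It belongs to the agent named by the last letter of $v$. The map $e_\pi\mapsto e_{(\pi,\phi_v(\pi))}$ is $(\varrho_0/\varrho)$-Lipschitz. Extend it to $\mathbb R^n$ by Kirszbraun's theorem, which preserves Lipschitz constants between Euclidean spaces. Then project onto the unit ball, and call the result $F_v$. For $k=1$, take $F_v$ constant.

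Define $f_i(\theta)$ to be zero on all words not ending in $i$. For a word $vi$ of length $k$, set

$$[f_i(\theta)]_{vi}=M\lambda_kF_{vi}(\theta_v/\lambda_{k-1}),$$

where the argument is immaterial for $k=1$. Finally, let $\bar G_i(\theta)=\frac{\mu}{1-\varrho_0}(f_i(\theta)-\theta)$.

**Validity.** Each block of $\theta$ feeds at most one block of $f_i$. Hence $f_i$ is $\sqrt M\varrho_0$-Lipschitz. Also $\|f_i\|^2\le\sum_kM^{k+1}\lambda_k^2\le M\varrho^2\sigma^2$. Since $\mu(1+\sqrt M\varrho_0)/(1-\varrho_0)=L$, Assumption 1 holds.

The $f_i$ have orthogonal ranges, so their average is a $\varrho_0$-contraction. This gives Assumption 2. The root has blocks $\theta_v^\star=\lambda_{|v|}e_{\pi(v)}$, where $\pi(\emptyset)=\emptyset$ and $\pi(vi)=(\pi(v),\phi_{vi}(\pi(v)))$. In particular, $\|\theta^\star\|\le\sigma$.

**Late words.** List the speakers in an execution, and extend the list forever by cycling through $[M]$. For a word $v=v_1\cdots v_k$, put $t_0=1$. Let $t_l$ be the first time $t\ge t_{l-1}$ at which $v_l$ speaks. Call $v$ *late* if $t_k>\tau M$.

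Fix the list and draw $v$ uniformly. Given the earlier letters, $t_l-t_{l-1}$ is uniform on $M$ distinct nonnegative integers. So $t_k-1$ stochastically dominates a sum of $k$ independent uniform variables on $\{0,\dots,M-1\}$. By symmetry, this sum is at least $k(M-1)/2\ge kM/4$ with probability at least $1/2$. Hence, in every execution, at least half the words of each length $k\ge k_0$ are late.

**Error on late words.** Fix $v$, and condition on all tables except those of its prefixes. Player $l$ of Fact 4 can simulate every agent other than $v_l$. It continues the execution until $v_l$ is about to speak or the protocol ends, and sends the simulated uploads. These fit in $\Gamma$ bits.

If $v$ is late, the players simulate the whole execution, and their messages determine the output $\hat\theta$. If also $\|\hat\theta_v-\theta_v^\star\|<\lambda_k/2$, nearest-neighbor decoding recovers $\pi(v)$. Fact 4 therefore gives

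$$\mathbb P\big(\|\hat\theta_v-\theta^\star_v\|\ge\lambda_k/2\big)\ge\mathbb P(v\text{ is late})-\tfrac14 .$$

Summing over words yields

$$\mathbb E\|\hat\theta-\theta^\star\|^2\ge\frac1{16}\sum_{k=k_0}^KM^k\lambda_k^2\ge\frac{\sigma^2\varrho^{2k_0}}{32},$$

which is (5).

For the last assertion, MSE $C\mathcal E^\star$ forces

$$(1+5\sqrt M/\kappa)^{2k_0}\ge\frac{MR}{32C\kappa^2}\ge\max\big\{40M,\ \sqrt{MR/\kappa^2}\big\}.$$

The first bound excludes $k_0=1$, so $k_0\le8\tau$. The second bound and $\log(1+5x)\le5\log(1+x)$ then give $\tau\ge\Lambda/160$. □

### C. The sharp exponent

We now build a root that is determined at $K$ successive scales. Resolving each scale requires hearing from nearly all agents again. Set

$$K=\lfloor\tau\rfloor+1,\qquad\delta=\frac{1-\tau/K}2,\qquad\gamma=\frac1{32K},\qquad Q=\frac{288K^2B}{\delta^{3/2}},$$

$$\zeta=\frac{\gamma\kappa}{4KQ\sqrt M},\qquad\lambda_k=\frac{\kappa\sigma}{4\sqrt{dM}}\,\zeta^{k-1},\qquad\Delta_k=\frac{\lambda_{k-1}}Q\quad(k\ge2).$$

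For $C_\tau$ large, we have $Q\le\sqrt M$, $\delta M\ge48^2$ and $\zeta\le1/2$.

The $d$ coordinates are independent copies of the following scalar construction. We add a coordinate superscript $\ell$ only when needed.

Let $\psi$ be the trapezoid that vanishes outside $[0,1]$, equals $1$ on $[\gamma,1-\gamma]$, and is linear in between. For $2\le k\le K$, draw a uniform shift $\omega_k\in[0,1)$, and let

$$I_k=\{n\in\mathbb Z:|n|\le1+\kappa\sigma/(\sqrt d\,\Delta_k)\}.$$

Agent $i$ receives uniform signs $\xi_{i,1}$ and $\xi_{i,k}(n)$, $n\in I_k$. All signs and shifts are independent. Define

$$f_i(x)=\sqrt M\Big[\lambda_1\xi_{i,1}+\sum_{k=2}^K\lambda_k\sum_{n\in I_k}\xi_{i,k}(n)\,\psi\Big(\frac x{\Delta_k}+\omega_k-n\Big)\Big],$$

and let $[\bar G_i(\theta)]_\ell=2\mu\big(f_i^\ell(\theta_\ell)-\theta_\ell\big)$.

Starting from $x_0=0$ and $Z_{i,1}=\xi_{i,1}$, define recursively

$$x_k=x_{k-1}+\frac{\lambda_k}{\sqrt M}\sum_iZ_{i,k},\qquad n_{k+1}=\Big\lfloor\frac{x_k}{\Delta_{k+1}}+\omega_{k+1}\Big\rfloor,\qquad Z_{i,k+1}=\xi_{i,k+1}(n_{k+1}).$$

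Since $|x_k|\le\kappa\sigma/(2\sqrt d)$, we have $n_{k+1}\in I_{k+1}$.

Let $\mathcal G$ be the event that, for every coordinate, level and table entry, the average of the $M$ agents' signs is at most $2/\kappa$ in absolute value.

**Fact 5** (Validity). *We have $\mathbb P(\mathcal G)\ge7/8$. On $\mathcal G$, the assumptions hold and $\|\theta^\star\|\le\sigma$. For each $\ell$, we have $\mathbb P(\mathcal G\text{ and }\theta^\star_\ell\ne x_K^\ell)\le1/8$.*

*Proof.* The event $\mathcal G$ involves $dM^{\mathcal O(K)}$ averages. By Hoeffding's inequality, each violates its bound with probability at most $2e^{-2M/\kappa^2}$. A union bound gives the first claim for large $C_\tau$.

Each level of $f_i$ has Lipschitz constant at most $\sqrt M\lambda_k/(\gamma\Delta_k)=\kappa/(4K)$. Also $|f_i|\le\kappa\sigma/(2\sqrt d)$. Since $2\mu(1+\kappa/4)\le L$, Assumption 1 holds. On $\mathcal G$, the average $\bar f$ is $\frac12$-Lipschitz and bounded by $\sigma/\sqrt d$. This gives Assumption 2 and $\|\theta^\star\|\le\sigma$.

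On $\mathcal G$, we have $|x_k-x_{k-1}|\le2\sqrt M\lambda_k/\kappa=\gamma\Delta_k/(2K)$ for $k\ge2$. Hence $|x_K-x_{k-1}|\le\gamma\Delta_k$.

The shift $\omega_k$ is independent of $x_{k-1}$. So, except with probability at most $4\gamma K=1/8$, the fractional part of $x_{k-1}/\Delta_k+\omega_k$ lies in $[2\gamma,1-2\gamma]$ for all $k\ge2$. When this and $\mathcal G$ both hold, $x_K$ lies on the flat part of cell $n_k$ at every level. Then $\bar f(x_K)=x_K$. □

Now condition on the shifts. Divide the uploads into $K$ consecutive phases, each of length at most $\lceil\tau M/K\rceil\le(1-\delta)M$. At least $\delta M$ agents are silent in each phase.

Let $Z_k$ collect the signs $Z_{i,k}^\ell$ over all $i$ and $\ell$. Let $\mathcal H_k$ consist of the messages of phases $1,\dots,k$, together with $Z_1,\dots,Z_{k-1}$. It determines $x_{k-1}$ and $n_k$ in every coordinate. Put

$$V_k^\ell=\sum_i\operatorname{Var}(Z_{i,k}^\ell\mid\mathcal H_k).$$

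Order the history by inserting $Z_k$ after phase $k$. Given its predecessors, each item in this history is a function of a single agent's signs. Therefore **the agents' inputs are conditionally independent given any prefix of the history, and an item changes only the conditional law of the agent that produced it.**

**Fact 6** (Anti-concentration). *Fix a coordinate and a value of $\mathcal H_k$ with $V_k\ge\delta M/2$. Let $u\ge M^{-1/2}$. Then $x_k$ lies in any given interval of length $u\lambda_k$ with conditional probability at most $6u/\sqrt\delta$. This remains true after conditioning further on all the signs of one agent.*

*Proof.* Consider independent signs with total variance $V$. The number of positive signs has a characteristic function of modulus at most

$$\exp\big(-\tfrac V2\sin^2(t/2)\big)\le\exp\big(-Vt^2/(2\pi^2)\big),\qquad|t|\le\pi .$$

By Fourier inversion, every atom has mass at most $2/\sqrt V$. Fixing one agent leaves variance at least $\delta M/4$. The interval contains at most $u\sqrt M/2+1\le\frac32u\sqrt M$ possible values of $x_k$. Multiplying the two bounds proves the fact. □

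**Fact 7** (One Scale per Phase). *Let $p_k=\frac1d\sum_\ell\mathbb P(V_k^\ell<\delta M/2)$. Then $p_K\le1/8$.*

*Proof.* The agents that are silent in phase 1 contribute variance at least $\delta M$, so $p_1=0$. For $k<K$, put

$$\beta_i^\ell(n)=\mathbb E[\xi_{i,k+1}^\ell(n)\mid\mathcal H_k,Z_k].$$

Pinsker's inequality gives $\mathbb E[\beta_i^\ell(n)^2]\le2I(\xi_{i,k+1}^\ell(n);\mathcal H_k,Z_k)$, with information measured in nats. The signs are independent, so these mutual informations sum to at most the entropy of $(\mathcal H_k,Z_k)$. This pair is described by at most $KMBd+KMd$ bits. Hence

$$\sum_{\ell,i,n}\mathbb E[\beta_i^\ell(n)^2]\le3KMBd.\tag{8}$$

By conditional independence, the function $\beta_i^\ell(\cdot)$ depends only on $\mathcal H_k$ and on agent $i$'s part of $Z_k$. Condition on $\mathcal H_k$ and on agent $i$'s signs, and apply Fact 6 with $u=1/Q$ to each cell. This gives

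$$\mathbb E\big[\mathbf 1\{V_k^\ell\ge\delta M/2\}\,\beta_i^\ell(n_{k+1}^\ell)^2\big]\le\frac6{Q\sqrt\delta}\sum_n\mathbb E[\beta_i^\ell(n)^2].\tag{9}$$

An agent that is silent in phase $k+1$ keeps its conditional law. Therefore

$$V_{k+1}^\ell\ge\delta M-\sum_i\beta_i^\ell(n_{k+1}^\ell)^2 .$$

Markov's inequality, (8) and (9) now yield

$$p_{k+1}\le p_k+\frac2{\delta M}\cdot\frac6{Q\sqrt\delta}\cdot3KMB=p_k+\frac1{8K}.$$

Summing over $k$ completes the proof. □

*Proof of Theorem 3.* The output $\hat\theta$ is determined by $\mathcal H_K$. Fact 6 with $u=\sqrt\delta/48$ gives

$$\mathbb P\big(V_K^\ell\ge\delta M/2,\ |\hat\theta_\ell-x_K^\ell|\le\sqrt\delta\lambda_K/96\big)\le1/8 .$$

This bound and Fact 7 hold for all values of the shifts. Average them over the shifts, and add the two failure probabilities of Fact 5. We obtain

$$\frac1d\sum_\ell\mathbb P\big(\mathcal G,\ |\hat\theta_\ell-\theta^\star_\ell|>\sqrt\delta\lambda_K/96\big)\ge\frac12 .$$

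Some instance in $\mathcal G$ therefore has MSE at least $d\delta\lambda_K^2/(2\cdot96^2)$. Substituting $\lambda_K$ gives (6). □

*Proof of Corollary 2.* For (i), take $T=\lceil a\rceil$ and $m=M\min\{1,(\tau-T)/(T+1)\}$, and use the rounded reports of Section III. Then $N=\mathcal O(\kappa\log M)$, so Theorem 1 applies for large $M$. The first term of (4) is $\mathcal O_\tau(\sigma^2(\kappa^2/M)^{T+1})$, which is $\mathcal O_\tau(\mathcal E^\star)$. The second term is also $\mathcal O_\tau(\mathcal E^\star)$.

For (ii), note that $\lfloor\tau\rfloor<a$. Theorem 3 applies for large $M$, and the ratio of (6) to $\mathcal E^\star$ is of order

$$(M/\kappa^2)^{a-\lfloor\tau\rfloor}B^{-2\lfloor\tau\rfloor}=M^{\Omega(1)}.\qquad\square$$
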